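# Correlated Multi-armed Bandits with Two-to-One Reward Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the correlated bandit model of Gupta, Joshi and Yağan, the rewards of $K$ arms are known functions of a latent random variable with $J$ possible values. If the functions are invertible, every pull reveals the latent value and the worst case regret is $O(\sqrt{T\log K})$. We ask what remains of this when the functions are two-to-one, so that a pull leaves at most two candidates. We show that for $J,K\ge T^3$ the minimax regret is, up to universal constants,
$$\min\left\{T,\ \ T^{2/3}\left(\frac{\log J\,\log K}{\log\left(2+T/(\log J\log K)\right)}\right)^{1/3}\right\}.$$
Thus one missing bit per round raises the exponent from $1/2$ to $2/3$, but the numbers of arms and latent values still enter only through their logarithms. The upper bound holds for all $J$ and $K$, and for arbitrary latent sequences. It fails for three-to-one functions. For four-to-one functions, no bound of the form $T^{1-c}\,\mathrm{polylog}(JK)$ is possible.

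## 1 Introduction

**Bandits with a Latent Source.** Gupta, Joshi and Yağan [1] introduced a bandit problem in which arm $k$ pays $g_k(X)$. The function $g_k$ is known, and $X$ is hidden and has an unknown distribution. Their first example is the case of invertible functions, where the reward identifies $X$ and exploration is unnecessary. For general functions, the model contains the classical bandit, whose regret grows polynomially with the number of arms. We study the first step away from invertibility. *If every reward narrows $X$ down to two values, can we still learn without trying most of the arms?*

**Related Work.** The C-UCB algorithm of [1], extended in [2], pulls certain *non-competitive* arms only $O(1)$ times. These constants, and the worst case bound of [1], grow polynomially with $K$. Moreover, with two-to-one functions every sub-optimal arm can be competitive (Example 1). Asymptotically optimal methods for structured bandits [3, 4] address a fixed instance as $T\to\infty$. The general finite-time guarantees for the model are $O(\sqrt{KT})$ [5] and, by viewing it as a linear bandit in dimension $J$, $O(\sqrt{JT\log K})$ [6]. Both are vacuous when $J,K\ge T$.

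The model is also a partial monitoring game. Our algorithm is an instance of exploration by optimisation [7, 8], whose regret is controlled by a variational quantity related to the information ratio [9] and the decision-estimation coefficient [10]. The explicit estimates in [7] are polynomial in $K$ outside the full information case. Our work on the upper bound consists in estimating this quantity for all two-to-one families.

One step of that estimate adapts the heat flow and entropy argument that Gurel-Gurevich, Nachmias and Sachdeva [11] used for electrical flows. Related inequalities for systems of matchings appear in the study of two-query codes [12]. In the lower bound, we use groups of arms with common feedback to gain a factor $\log K$, as in [13]. The three-to-one and four-to-one examples are built from matching vectors [14, 15].

**Main Contributions.** In Section 3 we describe C-EXP, an exponential weights algorithm that chooses its pseudo-rewards by solving a convex problem. In Section 4 we show that for every two-to-one family its regret is $O(T^{2/3}(\log J\log K)^{1/3})$. No smoothness or other structure is assumed. To our knowledge, this is the first bound for these families that is sublinear when both $J$ and $K$ exceed $T$. We prove the sharper bound stated in the abstract, together with a lower bound for i.i.d. sources that matches it, including the logarithmic factors. For all values of $J$ and $K$, we find the minimax regret up to a factor $\log(JK)$. Finally, we show that the upper bound does not extend beyond multiplicity two.

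**Applications.** A reward is two-to-one whenever it is a strictly unimodal function of a scalar state, as is the Gaussian-shaped reward in the simulations of [1]. Another example is a reward that determines a signal up to its sign. Our upper bound allows fine discretizations of such states and very large catalogues of arms. As in [1], it requires that rewards be observed without noise.

## 2 Problem Formulation

### 2.1 System Model and Minimax Regret

The latent variable takes values in a set $\mathcal W$ of size $J\ge2$. There are $K\ge 2$ known functions $g_k:\mathcal W\to[0,1]$. In round $t$ the learner pulls an arm $k_t$ and observes only $g_{k_t}(x_t)$, where $x_1,x_2,\dots$ are i.i.d. with unknown distribution $p$. With $\mu_k=\sum_xp(x)g_k(x)$, the expected regret is
$$\mathbb E[Reg(T)]=\mathbb E\sum_{t=1}^T\Big(\max_k\mu_k-\mu_{k_t}\Big).$$
The best arm need not be unique. Logarithms are natural, $[n]=\{1,\dots,n\}$, and $p(c)=\sum_{x\in c}p(x)$ for any vector $p$ and set $c$.

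**Definition 1 (Cells and Multiplicity).** The *cells* of arm $k$ are the nonempty level sets of $g_k$. They form a partition $\Pi_k$ of $\mathcal W$. The family $(g_k)$ is *$m$-to-one* if every cell of every arm has at most $m$ elements.

**Definition 2 (Minimax Regret).** We write
$$R_m(T,J,K)=\sup_{(g_k)}\ \inf_{\text{algorithms}}\ \sup_p\ \mathbb E[Reg(T)],$$
where the first supremum is over $m$-to-one families of $K$ functions on $J$ points.

This quantity is nondecreasing in $J$ and $K$, since we can duplicate arms and add states of probability zero with new reward values.

In our examples we specify an arm by a partition and a function with values in $[1/4,3/4]$ that is constant on each part. We then add to each part an offset in $[0,\delta]$, with $\delta\le1/4$, so that different parts have different values. The parts are then exactly the cells. We call this *separating the cells at scale $\delta$*. It changes the gap between two arms by at most $\delta$.

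### 2.2 The Cost of One Missing Bit: Intuition and Examples

A cell with two elements can hide information in two ways.

**Example 1 (Cancellation).** Let $\mathcal W=\{\pm1\}^K$. Arm $k$ pairs $x$ with the point obtained by flipping every coordinate except the $k$-th. It pays $1/2+x_k/4$, with cells separated at a small scale. Under $p_i(x)=(1+x_i/2)/J$, arm $i$ is best and has mean about $5/8$.

The pseudo-rewards of [1], namely $s_{\ell,k}(r)=\max\{g_\ell(x):g_k(x)=r\}$, are at least $3/4$ for all $\ell\ne k$. Hence every other arm is competitive. In fact, every arm $k\ne i$ has the same reward distribution as under the uniform source, so arm $i$ must be found by trial. Regret is linear until $T$ is of order $K=\log_2J$. Some dependence on $J$ is therefore unavoidable.

**Example 2 (Masking).** Let $\mathcal W=\{0,1,\dots,n\}\times\{\pm1\}$. Give the two heavy states $(0,\sigma)$ probability $1/4$ each, and the remaining light states probability $1/(4n)$ each. Arm $k\in[n]$ has the cells $\{(0,\sigma),(k,\sigma)\}$, which pay $1/2+\sigma/4$. Its other cells are $\{(j,1),(j,-1)\}$ for $j\ne0,k$, which pay $1/2$.

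Now move mass $\varepsilon\le1/(4n)$ from $(i,-1)$ to $(i,1)$. Only arm $i$ sees this change, and it sees it against the noise of the heavy states. Finding $i$ takes about $n/\varepsilon^2$ pulls. With $n\approx T^{1/3}$ and $\varepsilon\approx1/n$, the regret is of order $T^{2/3}$.

Our results show that a combination of these two effects is the worst possible case.

## 3 C-EXP: Exponential Weights with Optimized Pseudo-Rewards

### 3.1 Pseudo-Reward Tables

We keep the idea from [1] of crediting arm $\ell$ with a pseudo-reward $s_{\ell,k}(r)$ when arm $k$ returns $r$. In view of Example 1, we replace the maximum over the cell by a value that is chosen anew in each round.

**Definition 3 (Table and Cost).** A *table* $s$ assigns a real number $s_{\ell,k}(r)$ to all arms $\ell,k$ and all $r\in g_k(\mathcal W)$. Given a strictly positive probability vector $\alpha$ on the arms and $\eta>0$, its cost against arm $i$ and state $x$ is
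$$\Phi_\alpha(s;i,x)=g_i(x)-\sum_k\alpha_kg_k(x)+\sum_k\alpha_k\left[\frac1\eta\log\sum_\ell\alpha_\ell e^{\eta s_{\ell,k}(g_k(x))}-s_{i,k}(g_k(x))\right].$$

The first two terms are the regret of one round. The last is $1/\eta$ times the expected loss in log-weight of arm $i$ under an exponential update. The cost is convex in $s$.

### 3.2 The Algorithm

The algorithm has a parameter $\lambda\ge2$. Set
$$\Gamma=\frac{\lambda\log(2J)}{\log\lambda},\qquad \eta=\frac1{64}\sqrt{\frac{\log K}{\Gamma T}},\qquad v=\frac{29}{\lambda}+64^2\eta\Gamma. \tag{1}$$
Start with $\alpha$ uniform. In each round $t$, C-EXP does the following.

1. Find a table $s$ with $\Phi_\alpha(s;i,x)\le v$ for all $i$ and $x$.
2. Pull $k_t\sim\alpha$ and observe the reward $r_t$.
3. Multiply each $\alpha_\ell$ by $e^{\eta s_{\ell,k_t}(r_t)}$ and renormalize.

Step 1 is a convex feasibility problem with at most $K^2J$ variables and $KJ$ constraints. Lemma 3 shows that it is strictly feasible for every two-to-one family.

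## 4 Regret Analysis and Bounds

The proofs are in the appendices. All implied constants are universal.

### 4.1 Two-to-One Reward Functions

**Theorem 1 (Upper Bound on Expected Regret).** *For every two-to-one family, every $\lambda\ge2$, every fixed sequence $x_1,\dots,x_T$ and every arm $i$, C-EXP satisfies*
$$\mathbb E\sum_{t=1}^T\big(g_i(x_t)-g_{k_t}(x_t)\big)\le\frac{29T}{\lambda}+128\sqrt{\frac{\lambda}{\log\lambda}\,T\log(2J)\log K}.$$
*In particular, the same bound holds for $\mathbb E[Reg(T)]$ under every source distribution.*

The proof divides the cells according to whether the weights of their two states are within a factor $\lambda$. In an unbalanced cell we ignore the light state, which costs $O(1/\lambda)$ per round. The balanced cells form one matching for each arm, and we run a heat flow on the union of these matchings. All the arms share one entropy budget of size $\log(2J)$, which is why the number of matchings does not appear.

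Both terms of the bound are necessary.

**Theorem 2 (Lower Bound on Expected Regret).** *Let $\lambda\ge16$ and $L,b\ge1$ be integers. If $J\ge16b^2\lambda^{L+1}$ and $K\ge\lambda L\,32^b$, then*
$$R_2(T,J,K)\ge\frac1{200}\min\left\{\frac T\lambda,\ \sqrt{\lambda LbT}\right\}.$$

Here $L$ plays the role of $\log J/\log\lambda$, and $b$ that of $\log K$. Optimizing the parameters gives our main result.

**Theorem 3 (Minimax Regret).** *Let*
$$\rho=\min\left\{T,\ T^{2/3}\left(\frac{\log J\log K}{\log(2+T/(\log J\log K))}\right)^{1/3}\right\},\qquad \rho_0=\min\left\{\sqrt{KT},\sqrt{JT},T^{2/3}\right\}.$$

*(a) We always have $R_2(T,J,K)=O(\rho)$. If $J,K\ge T^3$, then $R_2(T,J,K)=\Theta(\rho)$.*

*(b) For all $J\ge6$, $K\ge 2$ and $T\ge1$, we have $\Omega(\rho_0)\le R_2(T,J,K)\le O(\rho_0\log(JK))$.*

**Remark 1.** If $J$ and $K$ are fixed powers of $T$, both at least $T^3$, the minimax regret is $\Theta(T^{2/3}(\log T)^{1/3})$. This exponent has a different origin from that of the hard games of partial monitoring. Every fixed family has regret $O(\sqrt{KT})$, and the worst family changes with $T$.

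**Remark 2.** The horizon need not be known. As a function of $T$, the rate satisfies $\rho(2T)\ge2^{1/3}\rho(T)$, and $\rho(T)/T$ is nonincreasing. Restarting with doubled horizons therefore costs only a constant factor.

### 4.2 Higher Multiplicity

**Theorem 4 (Three-to-One and Four-to-One Functions).** *We have $R_m(T,J,K)\ge T/32$ for all $T\le K/2$ in each of the following cases.*

*(a) $m=3$, $J=3^{d+1}$ and $K=\binom d2$, for any $d\ge3$.*

*(b) $m=4$, $J=4\cdot6^{d+1}$ and some $K\ge\exp(c_0(\log d)^2/\log\log d)$, for any large $d$. Here $c_0>0$ is a universal constant.*

**Remark 3.** Take $T=\lfloor K/2\rfloor$. In case (a), $\rho=\Theta(T^{5/6})$ while the regret is linear, so the upper bound of Theorem 3 fails for $m=3$. In case (b), $\log(JK)=T^{o(1)}$. Hence for $m\ge4$ there are no constants $c,C>0$ such that $R_m\le CT^{1-c}\log^C(JK)$ always holds.

## 5 Concluding Remarks

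When there are many arms and latent values, the regret exponent is $1/2$ for invertible reward functions and $2/3$ for two-to-one functions. For four-to-one functions, no exponent below $1$ is compatible with polylogarithmic dependence on $J$ and $K$. We do not know whether a bound $T^{1-c}\,\mathrm{polylog}(JK)$ holds for three-to-one functions. We also leave open the exact logarithmic factors in $R_2$ when $J$ or $K$ is below $T^3$.

## Appendix A. Standard Results from Previous Works

For nonnegative vectors, write $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$.

**Fact 1.** For probability distributions, $H^2\le \mathrm{KL}$, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. Passing to a marginal does not increase KL.

**Fact 2 (Sion's minimax theorem).** Let $f(s,\nu)$ be continuous, convex in $s\in\mathbb R^N$, and linear in a probability vector $\nu$ on a finite set. Then $\inf_s\max_\nu f=\max_\nu\inf_sf$.

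**Fact 3 ([5, 6]).** A $K$-armed bandit with rewards in $[0,1]$ admits regret $O(\sqrt{KT})$. If each reward is the inner product of a known arm vector in $\mathbb R^J$ with a hidden vector for that round, it also admits regret $O(\sqrt{JT\log K})$.

**Fact 4 (Matching vectors [14], in the form used in [15]).** For all large $d$ there are $u_1,v_1,\dots,u_K,v_K\in\mathbb Z_6^d$, with $K\ge\exp(c_0(\log d)^2/\log\log d)$, such that $\langle u_i,v_i\rangle=0$ and $\langle u_i,v_k\rangle\in\{1,3,4\}$ for $i\ne k$.

## Appendix B. Lemmas Required to Prove Theorem 1

Throughout this appendix, $\alpha$ is a strictly positive probability vector on $[K]$, $\lambda\ge2$ and $\kappa=\lambda/\log\lambda$. Thus $\Gamma=\kappa\log(2J)\ge1$.

**Lemma 1 (Weighted Matchings).** *Let $V$ be a finite set with weights $q>0$. Let $M_1,\dots,M_K$ be matchings on $V$ such that the endpoints of each edge have weights within a factor $\lambda$. Orient the edges, write $\nabla_ef=f(x)-f(y)$ and $q(e)=q(x)+q(y)$ for $e=(x,y)$, and set*
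$$\mathcal E(f,h)=\sum_k\alpha_k\sum_{e\in M_k}\frac{\nabla_ef\,\nabla_eh}{q(e)}.$$
*Then for all $F_1,\dots,F_K:V\to\mathbb R$,*
$$\Big(\sum_i\alpha_i\sum_{e\in M_i}|\nabla_eF_i|\Big)^2\le4\kappa\,q(V)\log|V|\ \sum_i\alpha_i\,\mathcal E(F_i,F_i).$$

*Proof.* The statement does not depend on the orientations, so orient $M_i$ to make $\nabla_eF_i\ge0$ for all $e\in M_i$. Use the inner product $\langle f,h\rangle=\sum_xq(x)f(x)h(x)$. Define the operator $\mathcal L$ and the functions $b_i$ by
$$\langle f,\mathcal Lh\rangle=\mathcal E(f,h),\qquad\langle b_i,f\rangle=\sum_{e\in M_i}\nabla_ef.$$
Each $b_i$ is orthogonal to the kernel of $\mathcal L$. Hence $\langle b_i,F_i\rangle^2\le\langle b_i,\mathcal L^+b_i\rangle\,\mathcal E(F_i,F_i)$, where $\mathcal L^+$ is the pseudo-inverse. By Cauchy–Schwarz over $i$, it suffices to prove
$$\sum_i\alpha_i\langle b_i,\mathcal L^+b_i\rangle\le4\kappa\,q(V)\log|V|. \tag{2}$$

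For $z\in V$, let $u_{z,t}=e^{-t\mathcal L}(\mathbf 1_z/q(z))$. The operator $-\mathcal L$ generates a Markov chain that is reversible with respect to $q$. So $\sum_xq(x)u_{z,t}(x)=1$, and for $t>0$ the function $u_{z,t}$ is positive on the connected component of $z$ and zero elsewhere. By self-adjointness,
$$\langle b_i,\mathcal L^+b_i\rangle=2\int_0^\infty\|e^{-t\mathcal L}b_i\|^2dt=2\sum_zq(z)\int_0^\infty\langle b_i,u_{z,t}\rangle^2dt. \tag{3}$$

Fix $z$ and $t>0$, put $u=u_{z,t}$, and restrict all sums to the component of $z$. For an edge $e$ with endpoints $x,y$, let $\Lambda_e=\int_0^1u(x)^au(y)^{1-a}da$ be the logarithmic mean. Then $\nabla_eu=\Lambda_e\nabla_e\log u$. If $y$ is the heavier endpoint, then $q(e)\le2q(y)$ and $q(y)\le\lambda q(x)$, so
$$q(e)\Lambda_e\le2\int_0^1\lambda^a\,(q(x)u(x))^a(q(y)u(y))^{1-a}\,da\le2\kappa\,\big(q(x)u(x)+q(y)u(y)\big).$$
Since $M_i$ is a matching, $\sum_{e\in M_i}q(e)\Lambda_e\le2\kappa$. Cauchy–Schwarz now gives
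$$\langle b_i,u\rangle^2\le2\kappa\sum_{e\in M_i}\frac{\nabla_eu\,\nabla_e\log u}{q(e)}.$$
Let $S(t)=\sum_xq(x)u_{z,t}(x)\log u_{z,t}(x)$. Averaging over $i$, we get
$$\sum_i\alpha_i\langle b_i,u\rangle^2\le2\kappa\,\mathcal E(u,\log u)=-2\kappa\,S'(t).$$
We have $S(0)=-\log q(z)$, and Jensen's inequality gives $S(t)\ge-\log q(V)$. By (3), the left side of (2) is at most
$$4\kappa\sum_zq(z)\log\frac{q(V)}{q(z)}\le4\kappa\,q(V)\log|V|.\qquad\blacksquare$$

The next lemma is the main step. It says that if arm $i$ detects the change from $\bar p$ to $p_i$, then on average an independently chosen arm detects it as well. Write $H_k^2(p,p')=\sum_{c\in\Pi_k}(\sqrt{p(c)}-\sqrt{p'(c)})^2$.

**Lemma 2 (Decoupling).** *Suppose the family is two-to-one. For any distributions $\bar p,p_1,\dots,p_K$ on $\mathcal W$, let*
$$D=\sum_i\alpha_i\sum_{c\in\Pi_i}|p_i(c)-\bar p(c)|,\qquad I=\sum_{i,k}\alpha_i\alpha_kH_k^2(p_i,\bar p).$$
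*Then $D\le58/\lambda+126\sqrt{\Gamma I}$.*

*Proof.* **Step 1: a common reference measure.** Let $c_k(x)$ be the cell of arm $k$ that contains $x$. Define
$$q(x)=\frac1J+\sum_k\alpha_k\,\bar p(c_k(x)).$$
Then $q>0$, $q\ge\bar p$ and $q(\mathcal W)\le3$. Let $B_i=\{x:p_i(x)>8q(x)\}$ and $I_i=\sum_k\alpha_kH_k^2(p_i,\bar p)$.

Call $k$ *good for $x$* if $\bar p(c_k(x))\le2q(x)$. By Markov's inequality, the arms that are good for $x$ have $\alpha$-weight at least $1/2$. If $x\in B_i$ and $k$ is good for $x$, then the cell $c=c_k(x)$ has $\bar p(c)\le p_i(c)/4$. It therefore contributes at least $p_i(c)/4$ to $H_k^2(p_i,\bar p)$. Thus
$$I_i\ge\frac14\sum_{x\in B_i}p_i(x)\sum_{k\text{ good for }x}\alpha_k\ge\frac{p_i(B_i)}8.$$

Let $\tilde p_i$ equal $p_i$ outside $B_i$ and zero on $B_i$. Put $d_i=\tilde p_i-\bar p$, so that $|d_i|\le8q$. Since $H_k^2(\tilde p_i,p_i)\le p_i(B_i)\le8I_i$, the triangle inequality gives $\sum_k\alpha_kH_k^2(\tilde p_i,\bar p)\le18I_i$. Also,
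$$\big(\sqrt{\tilde p_i(c)}+\sqrt{\bar p(c)}\big)^2\le(\sqrt8+1)^2q(c)\le15q(c).$$
We conclude that
$$Z:=\sum_{i,k}\alpha_i\alpha_k\sum_{c\in\Pi_k}\frac{d_i(c)^2}{q(c)}\le270I,\qquad D\le8I+\sum_i\alpha_i\sum_{c\in\Pi_i}|d_i(c)|. \tag{4}$$

Call a cell *balanced* if it has two elements whose $q$-weights are within a factor $\lambda$. Split the last sum in (4) as $D_{\rm bal}+D_{\rm unb}$, according to whether $c$ is balanced.

**Step 2: unbalanced cells.** The *head* $y$ of an unbalanced cell $c$ is its heavier or only element. It satisfies $q(c)\le2q(y)$ and $|d_i(c)-d_i(y)|\le8q(y)/\lambda$ for all $i$. Hence
$$\frac{d_i(y)^2}{q(y)}\le\frac{4d_i(c)^2}{q(c)}+\frac{128q(y)}{\lambda^2}. \tag{5}$$
Let $Y_k$ be the set of heads of arm $k$, and let $w(y)=\sum_k\alpha_k\mathbf 1\{y\in Y_k\}$. Applying Cauchy–Schwarz over $i$, then over $y$, and then using (5), we get
$$\begin{aligned}
D_{\rm unb}&\le\frac{24}\lambda+\sum_y\sum_i\alpha_i\mathbf 1\{y\in Y_i\}|d_i(y)|\\
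&\le\frac{24}\lambda+\sum_y\Big(w(y)\sum_i\alpha_id_i(y)^2\Big)^{1/2}\\
&\le\frac{24}\lambda+\Big(3\sum_{i,k}\alpha_i\alpha_k\sum_{y\in Y_k}\frac{d_i(y)^2}{q(y)}\Big)^{1/2}\\
&\le\frac{24}\lambda+\Big(12Z+\frac{1152}{\lambda^2}\Big)^{1/2}\le\frac{58}\lambda+\sqrt{12Z}.
\end{aligned}$$

**Step 3: balanced cells.** Take $V=\mathcal W\times\{\pm1\}$, with weights $q(x,\sigma)=q(x)$ and functions $F_i(x,\sigma)=\sigma d_i(x)$. For each balanced cell $c=\{x,y\}$ of arm $k$, put into $M_k$ the two edges $\{(x,\sigma),(y,-\sigma)\}$, $\sigma=\pm1$. On each of them, $|\nabla_eF_i|=|d_i(c)|$ and $q(e)=q(c)$. Since $q(V)\le6$ and $|V|=2J$, Lemma 1 gives $(2D_{\rm bal})^2\le24\Gamma\cdot2Z$. That is, $D_{\rm bal}\le\sqrt{12\Gamma Z}$.

Finally, $I\le2$ implies $8I\le12\sqrt I$, and (4) implies $\sqrt{12Z}\le57\sqrt I$. Adding the three contributions and using $\Gamma\ge1$ proves the lemma. $\blacksquare$

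The passage from Lemma 2 to a table follows the duality argument of [8, 10].

**Lemma 3 (Feasibility).** *For every two-to-one family, $\inf_s\max_{i,x}\Phi_\alpha(s;i,x)\le29/\lambda+127^2\eta\Gamma/4<v$.*

*Proof.* By Fact 2, it suffices to bound $\inf_s\mathbb E_\nu\Phi_\alpha(s;i,x)$ for each distribution $\nu$ on pairs $(i,x)$. Write $\nu(i,x)=\beta_ip_i(x)$, choosing $p_i$ arbitrarily if $\beta_i=0$. Let $\bar p=\sum_i\beta_ip_i$.

The bracket in Definition 3 equals $\eta^{-1}\log(\alpha_i/\alpha_i^{k,c})$. Here $\alpha^{k,c}$ is the updated weight vector after arm $k$ reveals the cell $c\ni x$. As $s$ varies, the vectors $\alpha^{k,c}$ range independently over all strictly positive probability vectors. Whenever $\bar p(c)>0$, let $\alpha_i^{k,c}$ tend to $\beta_ip_i(c)/\bar p(c)$. This gives $\inf_s\mathbb E_\nu\Phi_\alpha\le G-Q/\eta$, where
$$G=\sum_i\beta_i\mathbb E_{p_i}g_i-\sum_i\alpha_i\mathbb E_{\bar p}\,g_i,\qquad Q=\sum_k\alpha_kQ_k,\qquad Q_k=\sum_i\sum_{c\in\Pi_k}\beta_ip_i(c)\log\frac{\beta_ip_i(c)}{\alpha_i\bar p(c)}.$$

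Each $Q_k$ is a KL divergence between distributions on pairs $(i,c)$, so $\mathrm{KL}(\beta\|\alpha)\le Q_k$. Apply the Hellinger triangle inequality through the distribution $\beta_ip_i(c)$, and then Fact 1:
$$\sum_i\alpha_iH_k^2(p_i,\bar p)\le2H^2(\alpha,\beta)+2Q_k\le4Q_k.$$
Thus $I\le4Q$ in the notation of Lemma 2. Since $g_i$ takes values in $[0,1]$ and is constant on the cells of $\Pi_i$,
$$G\le\mathrm{TV}(\alpha,\beta)+\frac D2\le\sqrt{Q/2}+\frac{29}\lambda+126\sqrt{\Gamma Q}\le\frac{29}\lambda+127\sqrt{\Gamma Q}.$$
The claim follows from $127\sqrt{\Gamma Q}-Q/\eta\le127^2\eta\Gamma/4$. $\blacksquare$

## Appendix C. Proof of the Upper Bound

**Proof of Theorem 1.** Let $\alpha(t)$ be the weight vector at the start of round $t$. The table in step 1 of the algorithm exists by Lemma 3. Its defining inequality at $(i,x_t)$ says that, conditionally on the past,
$$\mathbb E\left[g_i(x_t)-g_{k_t}(x_t)+\frac1\eta\log\frac{\alpha_i(t)}{\alpha_i(t+1)}\right]\le v.$$
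Sum over $t$, and use $\alpha_i(1)=1/K$ and $\alpha_i(T+1)\le1$. The expected regret against arm $i$ is at most $Tv+\eta^{-1}\log K$. By (1), this equals $29T/\lambda+128\sqrt{\Gamma T\log K}$. $\blacksquare$

## Appendix D. Lower Bound Proofs and the Minimax Rate

**Proof of Theorem 2.** Set
$$n=4b^2,\qquad M=32^b,\qquad S=\left\lfloor\frac{8T}{\lambda L}\right\rfloor,\qquad\varepsilon=\min\left\{\frac1{\lambda+1},\sqrt{\frac{\lambda Lb}{8T}}\right\}.$$
Then $S\le T/2$ and $S\varepsilon^2\le b$.

**Step 1: patterns that are hard to detect.** Given $\varphi_1,\dots,\varphi_M:[n]\to\{\pm1\}$, write $\langle\varphi_a,\varphi_{a'}\rangle=\frac1n\sum_z\varphi_a(z)\varphi_{a'}(z)$. On $\{\pm1\}\times[n]$, let $U$ be uniform and let $P_a(\sigma,z)=(1+\varepsilon\sigma\varphi_a(z))/(2n)$. The mixture $\bar P=\frac1M\sum_aP_a^{\otimes S}$ satisfies
$$1+\chi^2(\bar P\,\|\,U^{\otimes S})=\frac1{M^2}\sum_{a,a'}\big(1+\varepsilon^2\langle\varphi_a,\varphi_{a'}\rangle\big)^S\le\frac1{M^2}\sum_{a,a'}e^{S\varepsilon^2\langle\varphi_a,\varphi_{a'}\rangle}.$$
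For independent uniformly random patterns, the right side has expectation at most $e^b/M+e^{b^2/(2n)}\le e/32+e^{1/8}<5/4$. By Fact 1 we can fix patterns with
$$\mathrm{TV}(\bar P,U^{\otimes S})\le1/4. \tag{6}$$

**Step 2: states and arms.** A state is a tuple $(w,y,\sigma,z)$ with $w\in\{0,\dots,\lambda\}$, $y\in[\lambda]^L$, $\sigma\in\{\pm1\}$ and $z\in[n]$. There are at most $16b^2\lambda^{L+1}$ states. A state is *heavy* if $w=0$ and *light* otherwise. The distribution $p_0$ gives mass $\omega=1/(4n\lambda^{L+1})$ to each light state and mass $\lambda\omega$ to each heavy state.

The arms are the triples $(l,j,a)\in[L]\times[\lambda]\times[M]$. All arms in the *group* $(l,j)$ have the same cells. Let $y^{l\leftarrow w}$ denote $y$ with its $l$-th coordinate replaced by $w$. The cells are of two kinds.

- For $w\ge1$ and $y_l=j$, the *mixed* cell $\{(w,y,\sigma,z),(0,y^{l\leftarrow w},\sigma,z)\}$ pays $1/2+\sigma\varphi_a(z)/4$. Its *label* is $(w,y)$.
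- For $w\ge1$ and $y_l\ne j$, the *twin* cell $\{(w,y,1,z),(w,y,-1,z)\}$ pays $1/2$. Its label is the cell itself.

Every state lies in exactly one of these cells. Separate the cells at scale $\varepsilon/32$.

**Step 3: alternatives.** For a group $\gamma=(l^*,j^*)$ and $a^*\in[M]$, define
$$p_{\gamma,a^*}(w,y,\sigma,z)=p_0(w,y,\sigma,z)\pm(\lambda+1)\,\omega\,\varepsilon\,\sigma\varphi_{a^*}(z)\,\mathbf 1\{y_{l^*}=j^*\},$$
with the plus sign on light states and the minus sign on heavy states. This is a distribution, because $(\lambda+1)\varepsilon\le1$ and the perturbation is odd in $\sigma$.

Twin cells keep their probabilities. A mixed cell of group $(l,j)$ has probability
$$(\lambda+1)\,\omega\,\big(1+\tau\varepsilon\sigma\varphi_{a^*}(z)\big),\qquad\tau=\mathbf 1\{l=l^*\}\big(\mathbf 1\{j=j^*\}-\mathbf 1\{w=j^*\}\big). \tag{7}$$
In particular, the observed label has the same law as under $p_0$. The observed cell is mixed with probability $(\lambda+1)/(2\lambda)$, and in that case $w$ is uniform on $[\lambda]$. Before separation, arm $(l,j,a)$ therefore has mean
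$$\frac12+\frac{(\lambda+1)\varepsilon}{8\lambda}\,\langle\varphi_a,\varphi_{a^*}\rangle\,\mathbf 1\{l=l^*\}\Big(\mathbf 1\{j=j^*\}-\frac1\lambda\Big).$$
After separation, every arm outside group $\gamma$ is worse than $(l^*,j^*,a^*)$ by at least $\frac\varepsilon8(1-\frac2\lambda)-\frac\varepsilon{32}\ge\frac\varepsilon{16}$.

**Step 4: change of measure.** Fix an algorithm. A round in which it pulls an arm of group $(l,j)$ is said to *probe* $(l,j)$. If the observed cell is mixed with label $(w,y)$, the round also probes $(l,w)$. Let $N_\gamma$ count the rounds that probe $\gamma$. Since $\sum_\gamma N_\gamma\le2T$, some group $\gamma$ has $\mathbb E_{p_0}N_\gamma\le2T/(\lambda L)$. Fix this group. By Markov's inequality, $\Pr_{p_0}(N_\gamma\le S)\ge3/4$.

We can generate the observations from a tape of pairs as follows. In each round, first draw the label. If the cell is mixed, compute $\tau$ from (7). When $\tau=0$, draw $(\sigma,z)$ uniformly. When $\tau=\pm1$, read the next pair $(\sigma',z)$ from the tape and set $\sigma=\tau\sigma'$. An i.i.d. tape with law $U$ reproduces the interaction under $p_0$. An i.i.d. tape with law $P_{a^*}$ reproduces it under $p_{\gamma,a^*}$.

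The tape is read only in rounds that probe $\gamma$. Whether a round probes $\gamma$ is decided before the tape is read in that round. So the event $\{N_\gamma\le S\}$ depends only on the first $S$ tape entries and on randomness independent of the tape. By (6), it has probability at least $1/2$ under $p_{\gamma,a^*}$ for some $a^*$.

On this event, at least $T/2$ pulls are outside group $\gamma$. Hence
$$\mathbb E[Reg(T)]\ge\frac{\varepsilon T}{64}\ge\frac1{200}\min\left\{\frac T\lambda,\sqrt{\lambda LbT}\right\}.\qquad\blacksquare$$

**Proof of Theorem 3(a).** Let
$$\theta=\frac T{\log J\log K},\qquad\psi=\max\{1,\theta\log(2+\theta)\},\qquad\lambda=\lceil16\psi^{1/3}\rceil.$$
Then $\rho=T\psi^{-1/3}=\Theta(T/\lambda)$ and $\log\lambda=\Theta(\log(2+\theta))$.

If $\psi=1$, the upper bound is trivial. Otherwise $\theta\log\lambda=\Theta(\psi)$. The second term in Theorem 1 is then $O(T\sqrt{\lambda/(\theta\log\lambda)})=O(\rho)$, as is the first.

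For the lower bound, take
$$b=\min\left\{T,\left\lceil\frac{\log K}{10}\right\rceil\right\},\qquad L=\min\left\{T,\left\lceil\frac{\log J}{10\log\lambda}\right\rceil\right\}.$$
Since $\lambda=O(1+\theta)$, both $\lambda b$ and $\lambda L$ are $O(T)$. Using $J,K\ge T^3$, we get
$$16b^2\lambda^{L+1}=O(T^2J^{0.1})=O(J^{0.77}),\qquad\lambda L\,32^b=O(TK^{0.35})=O(K^{0.69}).$$
So Theorem 2 applies once $T$ exceeds a universal constant $T_0$. Moreover,
$$Lb\ge\min\left\{T,\frac{T}{100\,\theta\log\lambda}\right\}=\Omega(T/\psi),$$
which gives $\sqrt{\lambda LbT}=\Omega(\rho)$.

For $T\le T_0$, use two states and the reward vectors $(1,0)$ and $(0,1)$. The first round alone gives $R_2\ge1/2\ge\rho/(2T_0)$. $\blacksquare$

**Proof of Theorem 3(b).** The upper bound follows from part (a) and Fact 3, applied with arm vectors $g_k\in\mathbb R^J$ and hidden vectors $\mathbf 1_{x_t}$.

For the lower bound, we apply the argument of [16] to Example 2. Take
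$$n=\min\{K,\lfloor J/2\rfloor-1,\lceil T^{1/3}\rceil+1\}\ge2,\qquad\varepsilon=\min\left\{\frac1{4n},\frac17\sqrt{\frac nT}\right\},$$
and separate the cells at scale $\varepsilon/4$. Let $p_0$ be the original distribution and $p_i$ the one with mass moved at $i$. Under $p_i$, arm $i$ is best by at least $\varepsilon/4$.

Only arm $i$ has different reward laws under $p_0$ and $p_i$. With $\xi=(n+1)/(4n)$, the KL divergence between these laws is $-\xi\log(1-\varepsilon^2/\xi^2)\le5\varepsilon^2$. Let $N_i$ count the pulls of arm $i$. The chain rule and Fact 1 give
$$\mathbb E_{p_i}N_i\le\mathbb E_{p_0}N_i+T\sqrt{5\varepsilon^2\,\mathbb E_{p_0}N_i/2}.$$
The average of the right side over $i$ is at most $T/n+T\sqrt{5\varepsilon^2T/(2n)}\le3T/4$. So under some $p_i$ the regret is at least $\varepsilon T/16=\Omega(\rho_0)$. $\blacksquare$

## Appendix E. Proof for Higher Multiplicity

**Lemma 4.** *Let $\Pi_1,\dots,\Pi_K$ be partitions of $\mathcal W$ into sets of size at most $m$. Let $h_1,\dots,h_K:\mathcal W\to[-1,1]$ satisfy $\sum_{x\in c}h_i(x)=0$ whenever $c\in\Pi_k$ and $k\ne i$. Let $\bar h_i$ be obtained by averaging $h_i$ over each part of $\Pi_i$, and suppose that $\frac1J\sum_x\bar h_i(x)^2\ge3/8$ for all $i$. Then $R_m(T,J,K)\ge T/32$ for all $T\le K/2$.*

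*Proof.* Since $K\ge2$, each $h_i$ sums to zero, so $p_i=(1+h_i)/J$ is a distribution. Let arm $k$ have partition $\Pi_k$ and pay $1/2+\bar h_k/4$. Under $p_i$, arm $i$ has mean at least $1/2+3/32$, and every other arm has mean $1/2$. After separating the cells at scale $1/32$, the gap is at least $1/16$.

Fix an algorithm and run it on the uniform source. Since $T\le K/2$, some arm $i$ is never pulled with probability at least $1/2$. Every other arm has the same reward law under $p_i$ as under the uniform source. So the probability of never pulling $i$ is the same under $p_i$, and the regret there is at least $T/32$. $\blacksquare$

**Proof of Theorem 4.** (a) Let $\mathcal W=\mathbb Z_3^{d+1}$. Index the arms by the two-element subsets $A\subseteq[d]$, and put $u_A=(\mathbf 1_A,1)$. Then $\langle u_A,u_{A'}\rangle=|A\cap A'|+1$, which vanishes modulo $3$ exactly when $A=A'$.

Let $\Pi_A$ consist of the sets $\{x,x+u_A,x+2u_A\}$, and let $h_A(x)=\cos(2\pi\langle u_A,x\rangle/3)$. This function sums to zero on every part of $\Pi_{A'}$ for $A'\ne A$. It is constant on the parts of $\Pi_A$ and has mean square $1/2$. Lemma 4 applies.

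(b) Take the vectors of Fact 4 and let $\zeta=e^{\pi\sqrt{-1}/3}$. Let
$$\mathcal W=\mathbb Z_6^d\times\mathbb Z_6\times\{0,1\}^2,\qquad h_i(x,t,r)=\operatorname{Re}\zeta^{\langle u_i,x\rangle+t}.$$
The parts of $\Pi_k$ are the four-element sets
$$\big\{(x+(3r_1+2r_2)v_k,\ t+r_2,\ r):r\in\{0,1\}^2\big\},\qquad(x,t)\in\mathbb Z_6^d\times\mathbb Z_6.$$
With $a=\langle u_i,v_k\rangle$, the sum of $h_i$ over such a set is
$$\operatorname{Re}\Big[\zeta^{\langle u_i,x\rangle+t}\,(1+\zeta^{3a})(1+\zeta^{2a+1})\Big].$$
The last two factors form a decoding polynomial in the sense of [15]. The first of them vanishes for $a\in\{1,3\}$, and the second vanishes for $a=4$. So the sum is zero for $k\ne i$.

For $k=i$ we have $a=0$, and the average over the set is $\operatorname{Re}[\zeta^{\langle u_i,x\rangle+t}(1+\zeta)/2]$. Its mean square over $t\in\mathbb Z_6$ is $|1+\zeta|^2/8=3/8$. Lemma 4 applies. $\blacksquare$
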